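# Noisy Timers for Pure-Past Action Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure-past action mask that forbids an action for $d$ steps after an event needs $d-1$ bits of memory, because Pure-Past Linear Temporal Logic (PPLTL) cannot implement a binary counter. We show that a single noisy fluent makes this cost polylogarithmic, with no loss of safety. Given a fair coin, there is a mask that never permits the action early, permits it at exactly the right step with high probability, and uses

$$\Big(\frac12+o(1)\Big)\frac{\log^2 d}{\log\log d}$$

bits. We prove that this is optimal, including the constant $1/2$. Equivalently, the longest delay that $n$ bits of pure-past memory can time is $2^{(1+o(1))\sqrt{n\log n}}$. We also show that the least number of distinct subformulas is $\Theta(\log^2 d/\log\log d)$, and that biased, correlated noise suffices to achieve it. The lower bound applies to every cascade of flip-flops driven by a finite Markov source.

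## 1 Introduction

Many safety requirements on reinforcement learning (RL) agents are waiting times. A valve must stay open for a while before it is closed, or a drug must not be given twice within some period. A shield (Alshiekh et al. 2018) enforces such a requirement with an automaton, and about $\log d$ bits suffice for a wait of $d$ steps.

Pure-Past Action Masking (PPAM), introduced by Varricchione et al. (2024), replaces the automaton by one PPLTL formula per action. The learner receives one additional feature per subformula, so the overhead is linear in the specification. Their running example is a valve that must keep its setting for three seconds, at one step per second. At a thousand steps per second, the same constraint needs thousands of subformulas, and no rewriting helps. A formula cannot refer to itself, so its monitor can set, clear or keep a bit, but cannot toggle one.

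However, the fluents of a mask may be chosen independently of the learner's features, and RL environments are usually stochastic. This suggests a question that, to our knowledge, has not been asked: *can noise, which says nothing about the time, help a mask to keep time?*

In this paper, we show that it can, and determine by how much. Noise allows a mask to count elapsed steps exactly, and bad luck can only make it too cautious. The optimal memory is $(\frac12+o(1))\log^2 d/\log\log d$, far below the $d-1$ bits needed without noise, but above the $\log d$ bits needed with feedback. The upper bound uses accumulators that shift their contents instead of overwriting them. The lower bound uses an entropy argument, which shows that each time scale needs its own memory bits. Finally, we extend the construction to masks with arbitrarily nested waiting times.

## 2 Background

In this section, we recall PPLTL and masks, and fix our measures of cost. Logarithms are in base 2.

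### 2.1 Pure-Past Linear Temporal Logic

Formulas are built from $\top$ and a set of *fluents* using $\neg$, $\wedge$, $\ominus$ and $\mathcal S$. They are evaluated at instants $t$ of a trace $\tau=\tau_0\tau_1\dots$, whose letters are valuations of the fluents:

- $\ominus\varphi$ holds at $t$ iff $t>0$ and $\varphi$ holds at $t-1$;
- $\varphi\,\mathcal S\,\psi$ holds at $t$ iff $\psi$ holds at some $t'\le t$ and $\varphi$ holds throughout $(t',t]$.

We write $\Diamond\varphi$ for $\top\,\mathcal S\,\varphi$.

**Definition 1 (Size and memory)** *The* size *of $\varphi$ is its number of distinct subformulas. A subformula $\mu$ is a* memory formula *if its main connective is $\mathcal S$, or if $\ominus\mu$ is also a subformula. The* memory *of $\varphi$ is its number of memory formulas.*

The size is the number of features that PPAM adds to the learner's state. The memory is the number of truth values that the standard monitor carries from one step to the next (De Giacomo, Favorito, and Fuggitti 2022). For a set of formulas, shared subformulas are counted once.

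List the memory formulas as $\mu_1,\dots,\mu_n$, with subformulas first. Let $x_i(t)$ be the value of $\mu_i$ at $t$, with $x_i(-1)=0$. We write $x$, $x_{<i}$ and $x_{\le i}$ for the corresponding tuples. The following standard fact says that the monitor is a *cascade of flip-flops*.

**Lemma 1** *The value of $\varphi$ at $t$ is a function of $x(t-1)$ and $\tau_t$. Moreover, $x_{<i}(t-1)$ and $\tau_t$ determine which of the commands "write 0", "write 1" and "keep" produces $x_i(t)$ from $x_i(t-1)$.*

*Proof.* We have $\alpha\,\mathcal S\,\beta\equiv\beta\vee(\alpha\wedge\ominus(\alpha\,\mathcal S\,\beta))$. By induction, the value of a subformula at $t$ is therefore determined by $\tau_t$ and the previous values of the memory formulas in it. Its own previous value is needed only if it has the form $\alpha\,\mathcal S\,\beta$. In that case the command is "write 1" if $\beta$ holds, "keep" if $\alpha\wedge\neg\beta$ holds, and "write 0" otherwise. □

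### 2.2 Masks and Waiting Times

A *mask* assigns a formula $\varphi_a$ to each action $a$, and permits $a$ at the instants where $\varphi_a$ holds. Waiting times are expressed by the abbreviation

$$\mathsf Q_d\,\psi=\neg(\psi\vee\ominus\psi\vee\dots\vee\ominus^{d-1}\psi),$$

read "$\psi$ has been quiet for $d$ steps".

**Example 1** *Let the fluent $\mathit{opened}$ hold whenever a valve is switched on. The formula $\varphi_{\mathit{close}}=\mathsf Q_d\,\mathit{opened}$ prevents the agent from closing the valve until $d$ steps have passed.*

This formula has memory $d-1$, which is optimal by a classical argument (cf. Wolper 1983).

**Proposition 1** *Every formula equivalent to $\mathsf Q_d\,\mathit{opened}$ has memory at least $d-1$.*

*Proof.* Let $\mathit{opened}$ hold only at instant 0, and let all other fluents be false. By Lemma 1 and induction, $x_i(t)$ is constant for $t\ge i$. A formula with memory $n$ is therefore constant for $t\ge n+1$. Its value changes between $d-1$ and $d$, so $n\ge d-1$. □

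## 3 Noisy Fluents and Timers

We now give the mask one more fluent, $c$. It may be a dedicated coin, or a sufficiently unpredictable sensor bit. We use the model of Santha and Vazirani (1986), which allows the agent and the environment to influence $c$.

**Definition 2 (Noisy fluent)** *Let $0<\eta\le1/2$. The fluent $c$ is $\eta$-noisy if, at every instant and given any earlier values of $c$, it holds with probability between $\eta$ and $1-\eta$.*

A $1/2$-noisy fluent is a fair coin. We regard traces as infinite, extending finite episodes by fair coin flips.

**Definition 3 (Timer)** *A $(d,\delta)$-timer for $\eta$ is a pair $(\theta^-,\theta^+)$ of formulas over $c$ such that:*

- *on every trace, $\theta^-$ is false at all $t<d$ and $\theta^+$ is true at all $t\ge d$;*
- *if $c$ is $\eta$-noisy, then with probability at least $1-\delta$, both formulas hold exactly at the instants $t\ge d$.*

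Thus $\theta^-$ is never early and $\theta^+$ is never late, whatever the noise does.

## 4 Constructing Timers

In this section, we construct small timers. The noise cuts time into short intervals, whose lengths are measured directly. These lengths travel as *packets* through a chain of *stages*. Each stage adds up a random run of packets and passes on the sum, so packets become rarer along the chain. As long as none is lost, the stages together hold the exact elapsed time.

We treat tuples of formulas as binary numbers. Applying a Boolean circuit to available formulas adds $O(1)$ subformulas per gate, and no memory. The formula

$$\mathit{latch}(e,\psi)=\neg e\;\mathcal S\,(e\wedge\psi)$$

gives the value of $\psi$ at the latest instant where $e$ held, and is false if there is no such instant. A latch costs one bit of memory, and applying $\ominus$ to it costs no more.

Let $k=\log(d/\delta)$ and $\mathit{run}_j=c\wedge\ominus c\wedge\dots\wedge\ominus^{j-1}c$. For an integer $r\ge1$ chosen later, put $b=\lceil r\eta^{-r}\rceil$, and let $\ell$ be least with $(1-\eta)^\ell\le1/(2b)$. Finally, put

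$$g=\ell+b+\ell\lceil\eta^{-\ell}\rceil,\qquad G=g\,\lceil3(k+2)\rceil .$$

### 4.1 Ticks

Define $\mathit{tick}=\mathit{run}_\ell\wedge\bigwedge_{i=1}^b\neg\ominus^i\mathit{run}_\ell$. On every trace, ticks are more than $b$ steps apart.

**Lemma 2** *If $c$ is $\eta$-noisy, then $G$ given consecutive instants contain no tick with probability at most $2^{-k-2}$.*

*Proof.* Take a window of $g$ instants, numbered from 1, and condition on everything before it. By the union bound, with probability at least $1/2$ the formula $\mathit{run}_\ell$ fails at all of $\ell+1,\dots,\ell+b$. The rest of the window consists of $\lceil\eta^{-\ell}\rceil$ blocks of length $\ell$. With conditional probability at least $1/2$, the fluent $c$ holds throughout one of them. If both events occur, the first instant after $\ell+b$ satisfying $\mathit{run}_\ell$ is a tick. The required probability is therefore at most $(3/4)^{3(k+2)}\le2^{-k-2}$. □

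Let $t^-$ be the last tick strictly before $t$, or 0 if there is none, and let $a(t)=\min(G,t-t^-)$. At each tick, *stage 0* sends a packet of value $a(t)$. Its content $W_0(t)$ is 0 at ticks and $a(t)$ elsewhere.

For $1\le i\le G$, the condition $a\ge i$ is expressed by $\ominus^i\top\wedge\bigwedge_{1\le j<i}\neg\ominus^j\mathit{tick}$. After converting $a$ to binary, stage 0 and $\mathit{run}_r$ together have memory $O(G)$ and size $O(G\log G)$.

### 4.2 Stages

A stream of packets is represented by a flag $e$ and a number $u$. A packet of value $u$ arrives whenever $e$ holds.

**Definition 4 (Stage)** *A stage receives packets more than $b$ steps apart, and holds a number $W$, initially 0. Each arriving value is added to $W$. Exactly $b$ steps after its arrival, a packet is* tested*: it is* heads *if $\mathit{run}_r$ holds, and* tails *otherwise. If it is heads, or if it and the preceding $b-1$ packets are all tails, the stage sends a packet of value $W$ and sets $W$ to 0.*

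Outgoing packets are again more than $b$ steps apart, and $W$ is always a sum of at most $b$ incoming values.

The assignment $W:=W+u$ cannot be written directly, since it toggles bits. However, in $A:=2(A+u)$ each new bit of $A$ depends only on *strictly lower* old bits. We therefore shift the sum by one place at each addition. This accommodates $b$ additions with only $b$ extra bits.

**Lemma 3** *Suppose all incoming values are less than $2^w/b$. Then $W$ and the outgoing stream can be defined from $e$, $u$ and $\mathit{run}_r$:*

*(a) with additional memory at most $w+3b$ and additional size $O((w+b)\log b)$;*

*(b) alternatively, with additional size $O(w+b)$.*

*Proof.* Tests occur when $f=\ominus^be$ holds, and never coincide with arrivals. Let $s$ be the number of consecutive tails ending with the latest test, capped at $b-1$. The conditions $s\ge i$, for $1\le i<b$, are defined by

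$$s_1=\mathit{latch}(f,\neg\mathit{run}_r),\qquad s_i=\mathit{latch}(f,\neg\mathit{run}_r\wedge\ominus s_{i-1}).$$

The outgoing flag is $e'=f\wedge(\mathit{run}_r\vee\ominus s_{b-1})$. These formulas have size $O(b)$ and memory less than $2b$.

(a) Let $A$ be a register of $w+b$ bits, with

$$A_i=\mathit{latch}\big(e\vee e',\ e\wedge[\text{bit } i \text{ of } 2(\ominus A+2^su)]\big).$$

With a ripple-carry adder, the right-hand side mentions $A_j$ only for $j<i$. Hence this defines PPLTL formulas by recursion on $i$.

We claim that $A=2^{s+1}W$ from an arrival up to the instant before its test, and $A=2^sW$ at all other times. An arrival preserves this by the definition of $A$. A test that sends nothing increases $s$ by one and changes neither $A$ nor $W$. A test that sends a packet clears both. This proves the claim. There is no overflow, as $2^{s+1}W<2^{w+b}$.

The two cases are distinguished by $\bigvee_{0\le i<b}\ominus^ie$, so $W$ is obtained by shifting $A$. The outgoing value is $(\ominus A)/2^{1+\ominus s}$. Each variable shift is a circuit with $O((w+b)\log b)$ gates.

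(b) We perform the shifts over time instead. If a packet arrives at $t$, the formula $o=\bigvee_{0\le i<b}(\ominus^ie\wedge[s=i])$ marks the instant $t+s$. We use three registers of $w+b$ bits, discarding overflow:

- $X$ equals $u$ when $e$ holds, and $2\,(\ominus X)$ otherwise;
- $A$ becomes $2(\ominus A+X)$ when $o$ holds, becomes 0 when $e'$ holds, and is otherwise kept;
- $Y$ equals $A$ when $o$ holds, and $2\,(\ominus Y)$ otherwise.

These are again defined by recursion on the bit position. We have $X(t+s)=2^su$, so $A$ receives the same value as in (a). It follows that $Y(t+b-1)=2^bW$. At the test, $y=(\ominus Y)/2^b$ is thus the sum accumulated so far, obtained by a fixed shift. It serves as the outgoing value.

Finally, $W=U+V$, where bitwise $U=\mathit{latch}(e\vee f,\,e\wedge u)$ and $V=\mathit{latch}(f,\,\neg e'\wedge y)$. Every component has size $O(w+b)$. □

Now connect stages $1,\dots,K$ in a chain after stage 0. Let $N_j$ be the number of packets that stage $j$ sends at instants $t\le d$, and put $\lambda=2(1-\eta)^r$.

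**Lemma 4** *If $c$ is $\eta$-noisy, then $\mathbb E N_j\le\lambda\,\mathbb E N_{j-1}$ for $j\ge1$.*

*Proof.* Since $r\le b$, the test of a packet reads values of $c$ produced after its arrival and before the next arrival. Given the history up to its arrival, a packet is therefore heads with probability between $\eta^r$ and $(1-\eta)^r$. It begins a run of $b$ tails with probability at most

$$(1-\eta^r)^b\le\exp(-r)\le(1-\eta)^r.$$

Charge each outgoing packet to the heads that caused it, or to the first of the $b$ tails that caused it. Each incoming packet receives expected charge at most $\lambda$. □

**Theorem 1** *Let $k=\log(d/\delta)$. As $k\to\infty$:*

*(a) for a fair coin, there is a $(d,\delta)$-timer with memory at most $(\frac12+o(1))k^2/\log k$ and size $O(k^2)$;*

*(b) for every fixed $\eta$, there is a $(d,\delta)$-timer of size $O(k^2/\log k)$.*

*Proof.* Both choices of $r$ below give $\lambda<1$ for large $k$. Take $K=\lceil(k+2)/\log(1/\lambda)\rceil$, and let $W_j$ be the content of stage $j$. Let $\mathit{alarm}$ hold when stage $K$ sends a packet, or when $a=G$ at an instant that is not a tick. Define

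$$\theta=[W_0+\dots+W_K\ge d],\qquad\theta^-=\Diamond\theta,\qquad\theta^+=\Diamond(\theta\vee\mathit{alarm}).$$

Passing a packet between stages preserves $\sum_jW_j$. Elapsed time is lost only when $a$ is truncated or a packet leaves stage $K$. Hence $\sum_jW_j(t)\le t$ on every trace, with equality if there is no alarm up to $t$. This gives the first condition of Definition 3.

By Lemmas 2 and 4, an alarm occurs by instant $d$ with probability at most

$$d\,2^{-k-2}+(d+1)\lambda^K\le\delta/4+\delta/2.$$

This gives the second condition.

It remains to count. Stage $j$ receives values at most $Gb^{j-1}$, so it can use width $w_j\le j\log b+\log G+1$. The circuit for $\theta$ has $O(K(w_K+k))$ gates.

For (a), take $r=\lfloor\log k-5\log\log k\rfloor$ and use Lemma 3(a). Then $b\le k/\log^4k$, $g=O(b\log b)$, $G=O(k^2/\log^3k)$ and $K=(1+o(1))k/\log k$. The memory is at most

$$O(G)+\sum_{j=1}^K(j\log b+\log G+1+3b)\le\Big(\frac12+o(1)\Big)\frac{k^2}{\log k}.$$

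The size is $O(G\log G+Kk\log k)=O(k^2)$.

For (b), note that $g\le2^{Cr}$ for a constant $C$ depending only on $\eta$. Take $r=\lfloor(\log k)/(2C)\rfloor$ and use Lemma 3(b). Then $b\le g\le\sqrt k$, $G=O(k^{3/2})$, $K=O(k/\log k)$ and $w_j=O(k)$. The size is $O(G\log G+Kk)=O(k^2/\log k)$. □

## 5 A Matching Lower Bound

In this section, we show that Theorem 1(a) is optimal for fixed $\delta$. The lower bound allows any number of fluents, correlated noise, and formulas that are sometimes early.

**Definition 5 (Source)** *An $m$-state source generates a trace by repeatedly drawing a letter and a next state, from a distribution that depends only on its current state. It has $m$ states and an arbitrary initial distribution.*

Independent, identically distributed letters form a one-state source. A finite MDP with fluents, under a stationary policy, is also a source.

Suppose that $\varphi$ has memory $n$, and that on the trace of an $m$-state source it first holds at instant $d$ with probability $p$. In this section we put

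$$k=\log(pd/m).$$

We take $k$ large, and assume $n\le k^2/\log k$, since otherwise there will be nothing to prove.

The idea is to insert a random number $J$ of steps into the trace. A formula that fires on time must remember $J$ until it fires. Consider the memory $T$ steps after the insertion. Bits that are written much less often than once in $T$ steps have probably not changed since the insertion. Bits that are written very often can preserve information only by passing it to higher bits, and this cannot go on for long. Most of the information must therefore lie in bits whose writing rate matches the scale $T$, and each bit matches only a short range of scales.

### 5.1 Inserting a Random Delay

Fix an integer $B\ge3$. Below, $o(1)$ tends to zero as $k\to\infty$, at a rate depending only on $B$. Define *scales* $T(z)=2^zm/p$, so that $T(k)=d$, and *bands*

$$I_q=[\,qk/B,\ (q+1)k/B\,),\qquad1\le q\le B-2.$$

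Let $D=\lfloor d/2\rfloor$ and $\Delta=2d\,2^{-k/B}$. On all bands, $T(z)\ge1$ and $2T(z)\le\Delta=o(d/\log k)$.

For each band $I_q$ we use the following experiment. Put $L=\lceil T(qk/B)\rceil$, and draw independently:

- $t$ uniformly from $\{0,\dots,D-1\}$;
- $J$ uniformly from $\{0,\dots,L-1\}$;
- a run $u$ of the source;
- for each state $y$, a run $v^y$ started in $y$.

Let $v=v^y$, where $y$ is the state reached by $u$ after emitting its letter $u_{t+J}$. Set

$$\tau=u_0\dots u_{t+J}\,v_1v_2\dots,\qquad Z=(t,u,v).$$

For every value of $(t,J)$, the trace $\tau$ has the law of the source. We now **condition on the event that $\varphi$ first holds at $d$ in $\tau$**. All probabilities and entropies below refer to this conditioned experiment, unless stated otherwise. The trace $\tau$ remains independent of $(t,J)$, and its law is the same for all bands.

Write $T=T(z)$ and $P=P(z)=t+J+\lfloor T\rfloor$. For $z\in I_q$ we have $J<T$, and so

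$$t<P\le t+2T<D+\Delta<d.$$

The letters of $\tau$ after instant $P$ are $v_{\lfloor T\rfloor+1},v_{\lfloor T\rfloor+2},\dots$, which are determined by $Z$. Let $h_q=H(J\mid Z)$, where $H$ is Shannon entropy.

**Lemma 5** *We have $h_q\ge qk/B$, and $H(x(P)\mid Z)=h_q$ for every $z\in I_q$.*

*Proof.* Consider any rule for guessing $J$ from $Z$, first without conditioning. Once $t$, $u$ and all the $v^y$ are fixed, the guess has at most $m$ possible values, while $J$ is still uniform. The rule is thus correct with probability at most $m/L$. After conditioning, it is correct with probability at most $m/(Lp)\le2^{-qk/B}$. By Jensen's inequality,

$$h_q\ge-\log\mathbb E\max_j\Pr[J=j\mid Z]\ge qk/B.$$

Given $Z$, the value of $J$ determines $\tau$ and $P$, hence $x(P)$. Conversely, from $Z$ and $x(P)$ we can run the monitor until $\varphi$ next holds. This takes exactly $d-P$ steps, which reveals $J$. □

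### 5.2 Fast, Medium and Slow Bits

Let $\rho_i(s)$ be the least $j\ge1$ such that bit $i$ receives a "write" command at instant $s+j$, or $\infty$ if there is none. Call bit $i$ *fast* if $\rho_i(P)\le T/k$, *slow* if $\rho_i(P)>T\log k$, and *medium* otherwise. By Lemma 1, its class is determined by

$$C_i=(Z,\,x_{<i}(P)).$$

The entropy $H(x_i(P)\mid C_i)$ is an average over the values of $C_i$. Let $F_i(z)$, $M_i(z)$ and $S_i(z)$ be the contributions of the values for which bit $i$ is fast, medium and slow, respectively. Lemma 5 and the chain rule give

$$h_q=\sum_{i=1}^n\big(F_i(z)+M_i(z)+S_i(z)\big)\qquad(z\in I_q).\tag{1}$$

Let $I$ be the union of the bands.

**Lemma 6** *For every bit $i$:*

*(a) $\int_{I_q}F_i(z)\,dz\le2h_q/k$ for each $q$;*

*(b) $\int_IM_i(z)\,dz\le(1+o(1))\log k$;*

*(c) $\int_IS_i(z)\,dz=O(1)$.*

*Proof.* (a) In the experiment for $I_q$, define $\Phi(z)=H(x_{\le i}(P(z))\mid Z)$ for all $z\ge0$. Since $Z$ and $J$ determine $x(P(z))$, we have $0\le\Phi\le h_q$.

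Let $\beta=\log(1+1/k)\le2/k$ and $P'=P(z+\beta)$, so that $P'-P\ge\lfloor T/k\rfloor$. By Lemma 1, $x_{\le i}(P')$ is a function of $Z$ and $x_{\le i}(P)$. Therefore

$$\Phi(z)-\Phi(z+\beta)=H\big(x_{\le i}(P)\mid Z,x_{\le i}(P')\big)\ge H\big(x_i(P)\mid C_i,x_{\le i}(P')\big).$$

If bit $i$ is fast, it is written in $(P,P']$, and then $C_i$ already determines $x_{\le i}(P')$. For these values of $C_i$ the extra conditioning has no effect. Hence $\Phi(z)-\Phi(z+\beta)\ge F_i(z)$. The integral of the left-hand side over $I_q$ telescopes, and is at most $\beta h_q$.

(b) A bit has entropy at most one, so $M_i(z)$ is at most the probability that bit $i$ is medium. The instant $P$ is independent of $\tau$, and takes each value with probability at most $1/D$. Thus

$$M_i(z)\le\frac1D\sum_{1\le s<D+\Delta}\Pr\big[\,T/k<\rho_i(s)\le T\log k\,\big].$$

The law of $\tau$ does not depend on $z$. For fixed $\tau$ and $s$, the values of $z$ satisfying the condition lie in an interval of length $\log(k\log k)$. The integral is therefore at most $(1+\Delta/D)\log(k\log k)=(1+o(1))\log k$.

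(c) Let $E$ be the event that bit $i$ is slow and $x_i(P)\ne x_i(t)$, and let $\pi(z)=\Pr[E]$. The value $x_i(t)$ is determined by $Z$. So when bit $i$ is slow, $x_i(P)$ is determined by $C_i$ and the indicator $\mathbf 1_E$. Applying Gibbs' inequality with the distribution $(1/k,1-1/k)$, we obtain

$$S_i(z)\le H(\mathbf 1_E)\le\pi(z)\log k+2/k.\tag{2}$$

For each instant $s<d$ at which bit $i$ is written, put $\gamma_s=\min(\rho_i(s),d)$. These are truncated gaps between consecutive writes, so $\sum_s\gamma_s\le2d$.

If $E$ occurs, there is a last write $s$ in $(t,P]$. It satisfies $\gamma_s\ge T\log k$ and $s-2T\le t<s$. Since $t$ is uniform and independent of $\tau$,

$$\pi(z)\le\mathbb E\sum_s\frac{2T}{D}\,\mathbf 1[\,T\le\gamma_s/\log k\,].$$

The integral of $T(z)$ over $\{z:T(z)\le y\}$ equals $y/\ln2$. Consequently,

$$\int_I\pi(z)\,dz\le\frac{4d}{D\,\ln2\,\log k}=O(1/\log k).$$

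As $I$ has length less than $k$, integrating (2) proves the claim. □

**Theorem 2** *For every $\varepsilon>0$ there is $k_0$ with the following property. Suppose that a formula with memory $n$ first holds at instant $d$ with probability $p$ on the trace of an $m$-state source. If $k=\log(pd/m)\ge k_0$, then*

$$n\ge\Big(\frac12-\varepsilon\Big)\frac{k^2}{\log k}.$$

*In particular, as $n\to\infty$, uniformly in the formula, the source and $d\ge 1$,*

$$p\le\frac md\;2^{(1+o(1))\sqrt{n\log n}}.$$

*Proof.* As above, we may assume $n\le k^2/\log k$. Integrating (1) over $I$ and applying Lemma 6 gives

$$\sum_{q=1}^{B-2}h_q\Big(\frac kB-\frac{2n}k\Big)\le(1+o(1))\,n\log k.$$

We have $2n/k=o(k/B)$, and $h_q\ge qk/B$ by Lemma 5. Hence

$$n\log k\ge(1-o(1))\,\frac{(B-1)(B-2)}{2B^2}\,k^2.$$

Choosing first $B$ and then $k_0$ sufficiently large proves the first statement. That statement implies $\log n\ge(2-o(1))\log k$, and therefore $n\log n\ge(1-o(1))k^2$. This gives the second statement, which is trivial when $k$ is bounded. □

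Note that the proof uses only Lemma 1. It applies to any cascade of $n$ flip-flops, however complicated the Boolean functions connecting them.

## 6 Application to Masks

In this section, we return to Example 1. A timer measures time from the beginning of the trace, so we first show how to restart it. For formulas $\theta$ and $\psi$, define $\theta[\psi]$ by leaving fluents and Boolean connectives unchanged, and setting

$$(\ominus\alpha)[\psi]=\neg\psi\wedge\ominus(\alpha[\psi]),\qquad(\alpha\,\mathcal S\,\beta)[\psi]=(\neg\psi\wedge\alpha[\psi])\,\mathcal S\,\beta[\psi].$$

Neither operator can now look back beyond the latest occurrence of $\psi$. By induction, $\theta[\psi]$ evaluates $\theta$ on the suffix that begins at that occurrence, or on the whole trace if there is none. Apart from the cost of $\psi$, the memory does not grow, and the size grows by a constant factor.

**Definition 6 (Safe implementation)** *A formula $\varphi$ over $\{\mathit{opened},c\}$* safely implements *$\mathsf Q_d\,\mathit{opened}$ with error $\delta$ if:*

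- *$\varphi$ implies $\mathsf Q_d\,\mathit{opened}$ at every instant of every trace;*
- *for every fixed sequence of values of $\mathit{opened}$ and every instant, the two formulas agree with probability at least $1-\delta$ when $c$ is a fair coin.*

**Theorem 3** *Fix $0<\delta<1$. Among formulas that safely implement $\mathsf Q_d\,\mathit{opened}$ with error $\delta$, the least memory is*

$$\Big(\frac12+o(1)\Big)\frac{\log^2d}{\log\log d},$$

*and the least size is $\Theta(\log^2d/\log\log d)$.*

*Proof.* For the upper bounds, take $\neg\Diamond\mathit{opened}\vee\theta^-[\mathit{opened}]$, with the timer of Theorem 1(a) or 1(b), respectively.

For the lower bounds, let $\mathit{opened}$ hold only at instant 0. Together with the coin, this is a two-state source. Any safe implementation first holds at $d$ with probability at least $1-\delta$. Theorem 2 applies with $k=\log d-O(1)$, and size is at least memory. □

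The construction extends to nested waiting times, including those under negations.

**Corollary 1** *Fix $\eta$. Consider a mask that uses operators $\mathsf Q_d$ with $d\le N$, and has size $s$ when each is counted as a single connective. Let $k=\log(sN/\delta)\ge2$. There is a PPLTL mask of size $O(s\,k^2/\log k)$, with the additional fluent $c$, such that:*

- *on every trace, it permits only actions that the original mask permits;*
- *under any policy for which $c$ is $\eta$-noisy, with probability at least $1-\delta$ the two masks permit the same actions at all of the first $N$ instants.*

*Proof.* For each delay $d$ in the mask, take a $(d,\delta/(sN))$-timer $(\theta_d^-,\theta_d^+)$ from Theorem 1(b). Define translations $\varphi^-$ and $\varphi^+$ that fix the fluents, commute with $\wedge$, $\ominus$ and $\mathcal S$, and satisfy

$$(\neg\psi)^\pm=\neg\psi^\mp,\qquad(\mathsf Q_d\,\psi)^\pm=\neg\Diamond\psi^\mp\vee\theta_d^\pm[\psi^\mp].$$

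The operators $\wedge$, $\ominus$ and $\mathcal S$ are monotone, while $\neg$ and $\mathsf Q_d$ are antitone. By induction and Definition 3, $\varphi^-$ implies $\varphi$, and $\varphi$ implies $\varphi^+$, on every trace. The new mask consists of the formulas $\varphi_a^-$. It contains at most $2s$ restarted timers, which gives the size bound.

Every suffix of an $\eta$-noisy sequence is $\eta$-noisy. By the union bound, with probability at least $1-\delta$ every timer is exact from each of the first $N$ starting instants. On this event, the same induction shows that $\varphi^-$, $\varphi$ and $\varphi^+$ agree at those instants. □

We end with three practical qualifications. First, the saving is in features and memory bits. It does not reduce the number of reachable product states, so a tabular learner should not be expected to benefit. Second, when a timer fails, the mask may withhold every action. This cannot happen if some safe fallback action is always available independently of the timers. Third, our bounds are asymptotic, and the construction is not intended for short delays.

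## 7 Related Work

Varricchione et al. (2024) bound the overhead of a mask in terms of its formulas, and prove that masks can express shields. They do not study how small a mask for a given constraint can be. Our memory measure comes from De Giacomo, Favorito, and Fuggitti (2022).

The correspondence between past temporal logic and cascades of flip-flops rests on the decomposition theory of Krohn and Rhodes (1965). Maler and Pnueli (1990) study the size of such decompositions. Ronca (2024) represents counters compactly by adding them to the logic as primitive operators. These works require correctness on all inputs. For PPLTL itself, Proposition 1 shows that this requirement rules out any saving.

The closest study of randomised timers that we know is that of Hitron and Parter (2019), for spiking neural networks. They show that a deterministic timer needs $\Theta(\log d)$ neurons, and that randomisation helps when the delay may be wrong by a factor of two. Their networks have feedback loops. As in approximate counting (Morris 1978), randomness there trades precision for space. In our setting it substitutes for feedback, and precision is retained.

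Aldous and Shepp (1987) bound the concentration of absorption times in continuous-time Markov chains in terms of the number of states. No argument based only on the number of states can give Theorem 2, since an unrestricted automaton with $O(d)$ states is an exact timer. We know of no earlier superlogarithmic lower bound for randomised timers built from flip-flop cascades.

The idea of repeatedly merging random runs of a list comes from randomised parallel contraction (Miller and Reif 1985) and skip lists (Pugh 1990). Liu et al. (2023) similarly replace recurrence by logarithmically many layers, in a model with access to absolute positions. A mask has no such access, as the position is what it must compute. Our construction combines random merging with the shifting accumulator of Lemma 3, which yields the $\log\log d$ saving.

## 8 Conclusions and Future Work

We have shown that noise lets a pure-past mask keep exact time with polylogarithmic resources, while remaining safe on every trace. Without noise, $n$ bits of pure-past memory time a delay of about $n$ steps, and with feedback they time about $2^n$. With noise and no feedback, the answer is $2^{(1+o(1))\sqrt{n\log n}}$.

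Several questions remain open. Our formulas rely on sharing subformulas, and we do not know how short they can be when written as trees. The optimal memory and the optimal order of size are attained by different constructions, and one construction might attain both. Finally, we have not determined the best dependence on $\delta$ when it is much smaller than any inverse power of $d$.
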